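# Communication Rounds versus Lower-Level Samples in Monotone Hierarchical Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone aggregative games in which each of $N$ leaders controls a fixed number $n\ge2$ of variables and has private followers, accessible only through samples of bounded variance. The implicit hierarchical costs are convex, the remaining data are known, and further players without followers may be present. We ask how many lower-level samples each leader needs to bring the Fitzpatrick gap below $N\epsilon$ in $R$ communication rounds, with no limit on message size or computation. For $N\ge\epsilon^{-3/2}$ and $R\ge C\log^2(N/\epsilon)$, the minimax number is
$$\epsilon^{-2}+(R^2\epsilon)^{-(n+2)/4},$$
up to factors polylogarithmic in $N/\epsilon$. The optimal sample complexity $\epsilon^{-2}$ is therefore attainable in polylogarithmically many rounds when $n\le6$, and takes about $\epsilon^{-(n-6)/(2n+4)}$ rounds when $n\ge7$. If unbiased subgradients replace the followers, the exponent $(n+2)/4$ falls to at most $n/4+1/n$. Private hierarchy thus has a polynomial price when $n\ge7$ and rounds are scarce. The hard games are linear markets whose aggregate and two follower-free players have dimension proportional to $N$.

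## 1 Introduction

In an aggregative game, each player's cost depends on its own strategy and on a sum of contributions from all players. In the hierarchical version, a player also leads private followers, whose equilibrium response enters its cost. Computing a Nash equilibrium over a network then consumes two resources: rounds of communication and samples of the followers' problems.

Lei, Shanbhag and Chen [1] gave a distributed regularized smoothing scheme for merely monotone games of this kind. For a fixed number of players and any $\tau>0$, it reaches gap $\epsilon$ in $O(\epsilon^{-2-\tau})$ iterations. The same order holds without followers, which suggests that private hierarchy is free. However, every iteration uses a communication round, and iteration $k$ spends about $k^2$ samples at the lower level, or roughly $\epsilon^{-6}$ in all. This paper determines how far these two costs can be reduced together.

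### 1.1 Prior work

(i) *Aggregative and hierarchical games.* Distributed schemes for aggregative games were developed in [2, 3], and [3] raises the question of optimal communication complexity. Monotone hierarchical games are treated with exact lower-level solutions in [4] and with inexact ones in [1, 5]. Lower-level samples are counted for potential games in [6]. All of these are upper bounds. For a single decision-maker in fixed dimension, about $\epsilon^{-2}$ noisy function values suffice [7].

(ii) *Communication and oracle complexity.* Round lower bounds are known for distributed minimization [8, 9] and, for gradient-span methods, for saddle problems [10]. They rely on unknown functions of many variables, whereas here each unknown cost has only $n$ variables. The closest work is that of Dong et al. [11], who minimize a sum of low-dimensional convex functions with a nearly linear total number of exact subgradients. Their method is sequential and noise-free.

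| Work | Setting | Rounds | Oracle calls per leader or block |
|---|---|---|---|
| [1] | hierarchical game, fixed $N$, short messages | $\epsilon^{-2-\tau}$ | roughly $\epsilon^{-6}$ |
| [11] | minimization, exact subgradients | sequential | logarithmic on average |
| **This work** | hierarchical game, known coupling, unrestricted messages | $R$ | $\tilde\Theta\big(\epsilon^{-2}+(R^2\epsilon)^{-(n+2)/4}\big)$ |

*Table 1. Bounds for fixed $n$. The last row holds in the range stated in the abstract.*

> **Questions.**
> (I) How many lower-level samples are needed when only $R$ rounds are available?
> (II) Is private hierarchy still free when both resources are counted?
> (III) How does the number of players affect the communication needed on a network?

### 1.2 Outline and contributions

Section 2 states the model. Throughout, $n$ is fixed and only the followers' maps are unknown.

**I. A lower bound for all protocols.** In Section 3 we show that every randomized protocol needs order $(R^2\epsilon)^{-(n+2)/4}$ samples per leader if $n\ge3$, $N\ge R/\epsilon$ and $R^2\epsilon$ is small. On a path graph, the bound persists for $RN/2$ exchanges between neighbors. The construction borrows pointer chasing [12], polynomial designs [13], wiretap codes [14] and rarely informative oracles [15].

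**II. A matching protocol.** In Section 4 we attain the bound for all $R\ge C\log^2(N/\epsilon)$. The tools include Dudley's approximation of convex bodies [16], accuracy certificates [17] and, as in [11], self-concordant barriers [18]. The protocol sends long messages and is not claimed to be computationally practical.

**III. The price of hierarchy.** With unbiased subgradients in place of followers, the same protocol beats the lower bound for $n\ge7$ when rounds are scarce. This is consistent with the theorems of [1], which count upper-level samples and use many rounds.

**Notations:** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^n$, $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$. The letter $C$ denotes a constant that depends only on $n$ and may change between occurrences. We assume $0<\epsilon\le1/20$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors $C\log^C(N/\epsilon)$.

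## 2 Problem Formulation

### 2.1 Problem Statement

The players are $N$ *leaders* and a finite set $\mathcal O$ of *ordinary* players. Given its rivals' strategies, player $i$ solves
$$\min_{x_i\in\mathcal X_i}\ f_i(x_i,\sigma(x))+D_i(x_i),\qquad \sigma(x)=\sum_j h_j(x_j).\tag{1}$$
Ordinary players have $D_i=0$. A leader has $D_i(x_i)=d_i(x_i,y_i(x_i))$, where $y_i(x_i)$ solves the variational inequality $\mathrm{VI}(\mathcal Y_i,H_i(x_i,\cdot))$.

Let $\mathcal X=\prod_i\mathcal X_i$ and $\phi_i(x)=\nabla_{x_i}[f_i(x_i,\sigma(x))]$. As in [1], error is measured by the Fitzpatrick gap
$$G_d(x)=\sup_{y\in\mathcal X}\ \sup_{g\in\prod_i\partial D_i(y_i)}\langle\phi(y)+g,\ x-y\rangle.\tag{2}$$
A *sample* of leader $i$ at a chosen point $(x,y)\in2\mathbb B\times\mathcal Y_i$ is a vector $\tilde G_i(x,y,\chi)$, with $\chi$ drawn afresh.

**Definition 1.** An *$(R,T)$-protocol* knows all data except $H_i$ and $\tilde G_i$, and may use shared randomness. In each of $R$ rounds, every leader takes samples adaptively, and then all players share everything they have seen. Each leader takes at most $T$ samples in total. The output $\hat x\in\mathcal X$ is computed from the shared information.

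### 2.2 Assumptions

We use the conditions of [1] with normalized constants.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex. The functions $f_i,h_i$ are continuously differentiable, and $\phi$ is monotone and Lipschitz on $\mathcal X$. For each leader, $\mathcal X_i\subseteq2\mathbb B$ and $\|\phi_i\|\le2$ on $\mathcal X$.

**Assumption 2.** For each leader, $D_i$ is convex and 2-Lipschitz on $2\mathbb B$, and $\mathcal Y_i$ is compact and convex with diameter at most 4. For each $x\in2\mathbb B$:

(a) $d_i(x,\cdot)$ is 2-Lipschitz;

(b) $H_i(x,\cdot)$ is 1-strongly monotone and 2-Lipschitz;

(c) $\tilde G_i(x,y,\chi)$ has mean $H_i(x,y)$ and variance at most 4.

Let $T^*(N,R,\epsilon)$ be the least $T$ for which some $(R,T)$-protocol achieves $\mathbb P(G_d(\hat x)\le N\epsilon)\ge3/4$ on every such game with $N$ leaders.

## 3 A Lower Bound for All Protocols

We arrange the leaders in $R+1$ levels. At equilibrium only a few leaders in each level are active, and fine details of their costs determine who is active in the next level.

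### 3.1 Design of the Hard Games

Fix $n\ge3$ and $0<\eta\le1/C$.

**Private costs.** Choose a power of two $M$ with $\eta^{-(n-2)/2}/C\le M\le\eta^{-(n-2)/2}$. Choose pairs $z_{k,0},z_{k,1}$, $k\in[M]$, in the unit ball of $\mathbb R^{n-2}$. The points of one pair are at distance $\sqrt{2\eta}$, and points of different pairs are at distance at least $2\sqrt{2\eta}$. A cubic grid provides such points. Define
$$a(z)=(z,1,\tfrac12\|z\|^2),\qquad b(z)=(z,-\tfrac12\|z\|^2,-1),$$
so that $\langle b(z),a(z')\rangle=-\frac12\|z-z'\|^2$. Put $a_{k,e}=a(z_{k,e})$ and $b_{k,e}=b(z_{k,1-e})+(0,\eta,0)$. These vectors have norm at most $3/2$, and
$$\langle b_{k,e},a_{k,e}\rangle=0,\qquad\langle b_{k,e},a_{k,1-e}\rangle=\eta,\qquad\langle b_{k,e},a_{k',e'}\rangle\in[-2,0]\quad(k'\ne k).\tag{3}$$
For hidden bits $\theta\in\{0,1\}^M$, let
$$D^0(x)=\max_{\|z\|\le1}\langle b(z),x\rangle_+,\qquad D^\theta(x)=\max\Big\{D^0(x),\ \max_k\langle b_{k,\theta_k},x\rangle\Big\}.$$
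Each leader has its own $\theta$, together with $\mathcal X_i=\frac32\mathbb B$, $\mathcal Y_i=[0,3]$, $d_i(x,y)=y$ and
$$\tilde G_i(x,y,\chi)=y-D^0(x)-\eta^{-2}\chi\,\big(D^\theta(x)-D^0(x)\big),\qquad\chi\sim\mathrm{Bernoulli}(\eta^2).\tag{4}$$
Then $H_i(x,y)=y-D^\theta(x)$ and $D_i=D^\theta$. We call a pair (leader, $k$) a *cell*. Each cell holds one hidden bit.

**Selections.** Let $K$ be the least multiple of 60 with $K\ge160nR/\eta$. Let $\mathbb F$ be a field whose size $Q\in[nK,2nK)$ is a power of two. The leaders are the triples $(r,j,f)\in[R+1]\times[K]\times\mathbb F$, where $r$ is the *level* and $j$ the *column*. Their number is $N_1\le C_0R^3/\eta^2$, with $C_0$ depending only on $n$.

Fix distinct points $t_{j,l}\in\mathbb F$ for $j\in[K]$, $l\in[n]$. Since $M$ divides $Q^{n-1}$, there is a map $\mathrm{lab}:\mathbb F^{n-1}\to[M]$ with fibers of equal size. At level $r$, a polynomial $S$ of degree below $2n$ *selects* one cell in each column $j$, namely
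$$\text{leader }(r,j,S(t_{j,1})),\qquad k=\mathrm{lab}\big(S(t_{j,2}),\dots,S(t_{j,n})\big).$$
Distinct polynomials select fewer than $2n$ common leaders. For uniform $S$, the selected cells are pairwise independent, and each is uniform in its column.

**Paths.** Identify $S$ with a string of $2n\log_2Q\le K/3$ bits. Encode it as $c=SG_1+\varrho G_2\in\mathbb F_2^K$, with padding $\varrho\in\mathbb F_2^{K/3}$. We choose the binary matrices $G_1,G_2$ so that:

- distinct pairs $(S,\varrho)$ give words at Hamming distance greater than $K/20$;
- for fixed $S$ and uniform $\varrho$, any $K/20$ bits of $c$ are independent and uniform.

Such matrices exist. At most $2^{0.29K}$ words have weight at most $K/20$. For random matrices, the first property therefore fails with probability at most $2^{2K/3}2^{-0.71K}$. The second fails only if a nonzero such word is orthogonal to all rows of $G_2$, which has probability at most $2^{0.29K}2^{-K/3}$.

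A *path* is a sequence $\mathbf c=(c_1,\dots,c_{R+1})$ of codewords. Set $S_1=0$, and let $S_{r+1}$ be the polynomial encoded by $c_r$. Define profiles $x^{\mathbf c}$ and $b^{\mathbf c}$ as follows. If $S_r$ selects cell $(i,k)$ in column $j$ of level $r$, and $e$ is the $j$th bit of $c_r$, put $x_i^{\mathbf c}=a_{k,e}$ and $b_i^{\mathbf c}=b_{k,e}$. All other blocks are zero. The hidden bits *agree with* $\mathbf c$ if each selected cell holds its bit $e$.

**The market.** There are two ordinary players. A buyer chooses $q\in\mathcal Q=\operatorname{conv}\{x^{\mathbf c}:\mathbf c\text{ a path}\}$, and an auctioneer chooses prices $\lambda\in(\frac32\mathbb B)^{N_1}$. The smooth costs of leader $i$, the buyer and the auctioneer are respectively
$$-\langle\lambda_i,x_i\rangle,\qquad\langle\lambda,q\rangle,\qquad\langle\lambda,x-q\rangle.$$
The aggregate is $\sigma=(x-q,\lambda)$. The map $\phi(x,q,\lambda)=(-\lambda,\lambda,x-q)$ is linear and skew-symmetric, with norm $\sqrt2$.

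**The random instance.** Draw $c_1,\dots,c_{R+1}$ independently and uniformly. Make the hidden bits agree with $\mathbf c$, and fill all other cells with independent fair bits.

### 3.2 Preliminary Results

**Lemma 1.** *These games satisfy Assumptions 1 and 2. A sample with $\chi=0$ depends on no hidden bit. A sample with $\chi=1$ depends on at most one, whose cell is determined by $x$.*

**Proof.** If $x_{n-1}\le0$, then $D^\theta(x)=D^0(x)$. Otherwise $z\mapsto\langle b(z),x\rangle$ is $x_{n-1}$-strongly concave. With $z(x)$ its maximizer on the unit ball,
$$\langle b_{k,e},x\rangle\le D^0(x)+x_{n-1}\big(\eta-\tfrac12\|z_{k,1-e}-z(x)\|^2\big).$$
The last bracket can be positive for only one $k$. It also follows that $0\le D^\theta-D^0\le2\eta$ on $2\mathbb B$, so (4) has variance at most 4. The other conditions are immediate. ∎

**Lemma 2.** *(a) If the hidden bits agree with $\mathbf c$, then $G_d(\hat x,\hat q,\hat\lambda)\ge\langle b^{\mathbf c},\hat q\rangle\ge0$.*

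*(b) Each $\hat q\in\mathcal Q$ satisfies $\langle b^{\mathbf c},\hat q\rangle<2nR$ for at most one path $\mathbf c$.*

**Proof.** By (3), $\langle b^{\mathbf c},x^{\mathbf c}\rangle=0$. Let $\mathbf c'\ne\mathbf c$. At the first level where the codewords differ, both paths select the same cells, so this level contributes at least $\eta K/20\ge8nR$ to $\langle b^{\mathbf c},x^{\mathbf c'}\rangle$. Any other level contributes at least $0$ if the polynomials coincide, and at least $-4n$ otherwise. Thus $\langle b^{\mathbf c},x^{\mathbf c'}\rangle\ge4nR$.

Fix a representation of $\hat q$ as a convex combination of path profiles. Then $\langle b^{\mathbf c},\hat q\rangle\ge0$, and a value below $2nR$ forces the weight of $\mathbf c$ to exceed $1/2$. This proves (b).

If the hidden bits agree with $\mathbf c$, then (3) gives $b_i^{\mathbf c}\in\partial D_i(x_i^{\mathbf c})$. In (2), take $y=(x^{\mathbf c},x^{\mathbf c},b^{\mathbf c})$ with this subgradient. Then $\phi(y)+g=(0,b^{\mathbf c},0)$, which proves (a). ∎

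The next result is proved in Appendix A.

**Proposition 1.** *If $T\eta^2\le M/80$, every $(R,T)$-protocol has $\mathbb P(\langle b^{\mathbf c},\hat q\rangle<2nR)\le1/4$ on the random instance. This remains true if leaders whose levels have the same parity communicate freely within rounds.*

### 3.3 Main Results

**Theorem 1 (Lower bound).** *For the class of games satisfying Assumptions 1 and 2:*

*(i) $T^*(N,R,\epsilon)\ge\epsilon^{-2}/1000$ for all $N$ and $R$.*

*(ii) If $n\ge3$, $R^2\epsilon\le1/C$ and $N\ge R/\epsilon$, then $T^*(N,R,\epsilon)\ge C^{-1}(R^2\epsilon)^{-(n+2)/4}$.*

*(iii) Under the conditions of (ii), the players can be placed on a path graph so that the same bound holds for every protocol with at most $RN/2$ exchanges between neighbors.*

The proof is in Appendix A.

**Remark 1.** A polynomial loss for $n\ge7$ also occurs without ordinary players. Keep only the $N=N_1$ leaders, with $\sigma(x)=x$ and $f_i=\frac14\operatorname{dist}^2(x,\mathcal Q)$. Multiply $D^0$ and $D^\theta$ by $\mu=1/(100N)$, and use $\mu\eta$ for $\eta$ in (4).

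Suppose $G_d(\hat x)\le\mu$. Let $\hat q$ be the projection of $\hat x$ onto $\mathcal Q$, and let $r=\|\hat x-\hat q\|$. Testing (2) at $(\hat x+\hat q)/2$ gives $r^2/8-\mu\sqrt Nr\le\mu$, so $2\sqrt Nr<1$. Testing at $x^{\mathbf c}$ then gives $\langle b^{\mathbf c},\hat q\rangle<2$. By Proposition 1 for this oracle, accuracy $\epsilon=\mu/N\asymp\eta^4/R^6$ requires
$$T>\frac{M}{80\mu^2\eta^2}\ge\frac{\epsilon^{-2-(n-6)/8}}{CR^C}.$$

## 4 A Matching Regularized Protocol

The protocol halves the gap in stages. In each stage, every leader first builds a coarse model of its cost. The players then solve a sequence of regularized model problems and correct the models at the solutions. Accurate corrections are expensive, so they are postponed according to a fixed schedule.

We use a parameter $\kappa\in(0,1/4]$, fixed later as a function of $n$. Constants in inequalities do not depend on $\kappa$, but those hidden in $\tilde O$ may. Lemmas 3–6 are proved in Appendix D.

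### 4.1 Algorithm Design

**Models.** Fix a leader and drop its index. For $p\in2\mathbb B$, let $D^*(p)=\max_{x\in\mathcal X_i}\{\langle p,x\rangle-D(x)\}$. The leader keeps two growing lists: pairs $(x',u')$ with $x'\in\mathcal X_i$ and $u'\ge D(x')$, and pairs $(p',v')$ with $p'\in2\mathbb B$ and $v'\ge D^*(p')$. They define
$$\ell(x)=\max_{(p',v')}\{\langle p',x\rangle-v'\}\le D(x),\qquad\ell^\circ(p)=\max_{(x',u')}\{\langle p,x'\rangle-u'\}\le D^*(p).$$
Call $(x,u,p,v)$ *admissible* if $x\in\mathcal X_i$, $p\in2\mathbb B$, $u\ge\ell(x)$ and $v\ge\ell^\circ(p)$. Put
$$E=u+v-\langle x,p\rangle.$$
With exact models, $E$ would be nonnegative at all admissible points.

**Lemma 3 (Probe).** *Let $x_0,p_0\in\mathbb R^n$, let $B$ be invertible, and let $0<\eta\le9$. From $C\log^{2n}(18/\eta)$ values of $D$, each with error at most $\eta/C$, a leader can extend its lists so that all admissible points satisfy*
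$$E\ge-\eta-\tfrac12\|B(x-x_0)+B^{-\top}(p-p_0)\|^2.\tag{5}$$
*Each value can be obtained with failure probability $\omega$ from $C\eta^{-2}\log(2/\omega)$ samples.*

We call $\eta$ the *tolerance*. An initial probe with $B=I$, $x_0=p_0=0$ and $\eta=1$ ensures $E\ge-9$. Later probes of tolerance above 9 are therefore skipped.

**Certificates.** Write the points of the known compact convex set
$$\mathcal K=\operatorname{conv}\{(y,-\phi(y),\langle\phi(y),y\rangle):y\in\mathcal X\}$$
as $z=(x,p,\psi)$. In what follows, sums over $i$ range over leaders. Define
$$\Psi(z)=\psi+\sum_{j\in\mathcal O}\max_{y\in\mathcal X_j}\langle p_j,y\rangle,\qquad\Gamma(z)=\sum_i\big(\ell_i(x_i)+\ell_i^\circ(p_i)\big)+\Psi(z).$$
Averaging $\langle\phi(y)-\phi(y'),y-y'\rangle\ge0$ over independent copies $y,y'$ gives $\psi+\langle x,p\rangle\ge0$ on $\mathcal K$. Hence
$$\Psi(z)+\sum_i\langle x_i,p_i\rangle\ge0.\tag{6}$$
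The set $Z=\{z\in\mathcal K:\Gamma(z)\le0\}$ shrinks as the lists grow. It always contains the point generated by a Nash equilibrium.

**Lemma 4 (Certificate).** *Suppose $\Gamma\ge-\Delta$ on $\mathcal K$. Without sampling, one can find $\bar x\in\mathcal X$ with $G_d(\bar x)\le\Delta$, and pairs $(\bar x_i,\bar u_i)$, $(\bar p_i,\bar v_i)$ in the convex hulls of the lists, with the following properties. The quantities*
$$\alpha_i=u_i+\bar v_i-\langle x_i,\bar p_i\rangle,\qquad\beta_i=\bar u_i+v_i-\langle\bar x_i,p_i\rangle,\qquad\gamma_i=\bar u_i+\bar v_i-\langle\bar x_i,\bar p_i\rangle$$
*are nonnegative at admissible points. Moreover, for $z\in\mathcal K$,*
$$\sum_i\gamma_i\le\Delta,\qquad\sum_i(\alpha_i+\beta_i)\le\Delta+\sum_i(u_i+v_i)+\Psi(z).\tag{7}$$

We call these data a *$\Delta$-certificate*. Direct expansion gives, for each leader,
$$\langle x-\bar x,p-\bar p\rangle=\alpha+\beta-\gamma-E.\tag{8}$$
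The next lemma saves two dimensions over a uniform grid of probes.

**Lemma 5 (Sweep).** *Let $X'\subseteq\mathcal X_i$ and $P'\subseteq2\mathbb B$ satisfy $|\langle x-\bar x,p-\bar p\rangle|\le a$ on $X'\times P'$, and let $\eta\le a$. Then $C\kappa^{-2}(a/\eta)^{(n-2)/2}\log^2(2a/\eta)$ probes of tolerance $\eta$ ensure*
$$E\ge-C\eta-4\kappa(\alpha+\beta+\gamma)$$
*at all admissible points with $x\in X'$ and $p\in P'$.*

**Stages.** A stage at scale $\delta\in(\epsilon,16]$ starts from an $N\delta$-certificate and closed convex functions $\rho_i,\rho_i^\circ$ with values in $[0,\infty]$ such that
$$|\langle x-\bar x_i,p-\bar p_i\rangle|\le\delta\big(\rho_i(x)+\rho_i^\circ(p)\big)^2\ \text{ on }\mathcal X_i\times2\mathbb B,\qquad\sum_i\big(\rho_i(x_i)+\rho^\circ_i(p_i)\big)\le N\ \text{ on }Z.\tag{9}$$
For one leader, let $\mathcal C$ be the set of $w=((x,u,s^x),(p,v,s^p))$ with $(x,u,p,v)$ admissible and
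$$1+\rho(x)+\frac{\alpha+\gamma}\delta\le s^x\le6N,\qquad1+\rho^\circ(p)+\frac{\beta+\gamma}\delta\le s^p\le6N.$$
This is a product of two compact convex sets, and it shrinks as the lists grow. Write $s=s^x+s^p$.

Let $\mathcal L$ consist of all $(z,w_1,\dots,w_N)$ such that $z\in\mathcal K$, $w_i\in\mathcal C_i$, and $w_i$ has the same components $x_i,p_i$ as $z$. Put
$$\mathcal Z=\Big\{(z,w)\in\mathcal L:\ \sum_i(u_i+v_i)+\Psi(z)\le0,\ \ \sum_is_i\le6N\Big\}.$$
By (7) and (9), every $z\in Z$ lifts to a point of $\mathcal Z$ when $u,v,s^x,s^p$ are taken as small as possible.

Given a coarseness parameter $A\ge1$, the sweeps use the tolerances
$$\eta(s)=\delta s\min\{\kappa s,A\}.$$
After the sweeps, enlarge each factor of $\mathcal C$ by a ball of radius $\kappa\delta/32$. Call the resulting product $\mathcal W$, and keep it fixed during the stage. On $\mathcal W$ we have $s^x,s^p\ge1/2$.

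**Regularizer.** By [18, Chapter 2], the body $\mathcal W$ has a self-concordant barrier $F$ with parameter $\nu\le C$. Write $\|h\|_w^2=F''(w)[h,h]$. For interior $w$, we use these standard properties:

- (B1) $w+h\in\mathcal W$ whenever $\|h\|_w\le1$.
- (B2) $\|h\|_{w+th}\ge\|h\|_w/(1+t\|h\|_w)$ for $t\ge0$, as long as $w+th$ is interior.
- (B3) $|F'(w)h|\le\sqrt\nu\,\|h\|_w$, and $F'(w)(w'-w)\le\nu$ for all $w'\in\mathcal W$.

Normalize $F$ to have minimum zero on $\mathcal C$. Let $\varphi$ be the least concave majorant of $\sqrt{|E|}$ on $\mathcal W$, and put
$$J=sF+2\nu s\ln s,\qquad V=(-E-\kappa\delta s)_+.$$

**Schedule.** Take smooth functions $\zeta_j\ge0$, $j\ge0$, that are supported in $[2^{j-1},2^{j+1}]$, sum to 1 on $[1,\infty)$, and satisfy $2^j|\zeta_j'|+4^j|\zeta_j''|\le C$. Set
$$\tau_j=\lceil A/2^j\rceil,\qquad m_k(s)=\sum_j(k\bmod\tau_j)\,\zeta_j(s).$$
Index $j$ is *due* at step $k$ if $\tau_j$ divides $k+1$. With constants $C_1,C_2$ chosen below, define on $\mathcal L$
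$$\Phi_k=k\Psi(z)+\sum_i\Big[k\big(u_i+v_i+C_1\kappa\delta s_i-\sqrt{\kappa\delta}\,\varphi_i\big)+m_k(s_i)V_i+2C_2A\delta J_i\Big].\tag{10}$$
The term $m_kV$ carries the postponed corrections. The term $\varphi$ will restore (9) for the next stage.

> **Algorithm 1.**
>
> *Initialize:* Every leader performs the initial probe. Set $\delta=16$, take a $16N$-certificate, and let $\rho_i=\rho_i^\circ=1/2$. Put $L=\lceil(A/\kappa)\ln(N/(\kappa\epsilon))\rceil$.
>
> *Iterate until $\delta\le\epsilon$, then output $\bar x$:*
>
> **Sweep (one round).** For each $t\in\{1,2,4,\dots\}$ with $t\le24N$ and $\eta(t)\le9$, every leader sweeps $\{\rho_i\le t\}\times\{\rho_i^\circ\le t\}$ with $a=\min\{4\delta t^2,16\}$ and tolerance $\eta(t)$.
>
> **Correction ($L$ rounds).** For $k=0,\dots,L-1$, compute a minimizer $(z^k,w^k)$ of $\Phi_k$ over the current $\mathcal L$. Leader $i$ performs the probe of Lemma 6(d) at $w_i^k$ if some due index $j$ satisfies $2^{j-2}\le s(w_i^k)\le2^{j+2}$.
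>
> **Update.** Replace the certificate and $\rho_i,\rho_i^\circ$ by those of Proposition 2, and halve $\delta$.

### 4.2 Preliminary Results

Let $\mathrm{Br}(w',w)=J(w')-J(w)-J'(w)(w'-w)$.

**Lemma 6.** *For sufficiently large $C_1$ and $C_2$, the following hold on $\mathcal C$ after the sweeps.*

*(a) $u+v+C_1\kappa\delta s-\sqrt{\kappa\delta}\,\varphi+V\ge\langle x,p\rangle$.*

*(b) $J$ is convex, $0\le J\le Cs\ln(N/(\kappa\epsilon))$, and $\mathrm{Br}(w',w)\ge\frac1{128}s(w')\min\{1,\|w'-w\|_w^2\}$.*

*(c) $m_k(s)V+C_2A\delta J$ is convex for every $k$.*

*(d) $V\le C\eta(s)$. For each $w\in\mathcal C$, at most one probe of tolerance $\kappa\delta s(w)/2$ ensures*
$$V(w')\le C\eta(s(w'))\min\{1,\|w'-w\|_w^2\}\tag{11}$$
*for all $w'$ in the updated set $\mathcal C$.*

**Proposition 2 (One stage).** *Suppose $\kappa$ is sufficiently small and all value estimates are accurate. At the end of a stage one can compute, without sampling, an $N\delta/2$-certificate and functions $\rho_i,\rho_i^\circ$ satisfying (9) at scale $\delta/2$.*

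### 4.3 Main Results

Proposition 2 and the next theorem are proved in Appendix B.

**Theorem 2 (Upper bound).** *Let $n\ge2$, and let Assumptions 1 and 2 hold. If $R\ge C\log^2(N/\epsilon)$, then*
$$T^*(N,R,\epsilon)=\tilde O\big(\epsilon^{-2}+(R^2\epsilon)^{-(n+2)/4}\big).$$

**Corollary 1 (The trade-off).** *If in addition $N\ge\epsilon^{-3/2}$, then*
$$T^*(N,R,\epsilon)=\tilde\Theta\big(\epsilon^{-2}+(R^2\epsilon)^{-(n+2)/4}\big).$$
*The number of rounds needed to work with $\tilde O(\epsilon^{-2})$ samples per leader is $O(\log^2(N/\epsilon))$ for $n\le6$, and $\tilde\Theta(\epsilon^{-(n-6)/(2n+4)})$ for $n\ge7$.*

**Proof.** If $n=2$ or $R^2\epsilon>1/C$, the second term is $O(\epsilon^{-2})$ and Theorem 1(i) suffices. Otherwise $N\ge R/\epsilon$, so Theorem 1(ii) also applies. Comparing the two terms gives the last claim. ∎

For $n\ge7$, Theorem 1(iii) turns this into $\tilde\Omega(N\epsilon^{-(n-6)/(2n+4)})$ exchanges on a path. Flooding attains the same order on every connected graph with $O(N)$ players.

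Finally, we remove the hierarchy while keeping the same nonsmooth costs. The proof is in Appendix C.

**Theorem 3 (Unbiased subgradients).** *In the setting of Theorem 2, suppose a sample at $x$ instead returns a vector with mean in $\partial D_i(x)$ and second moment at most 8. Then*
$$\tilde O\big(\epsilon^{-2}+(R^2\epsilon)^{-(n/4+1/n)}\big)$$
*samples per leader suffice.*

For example, take $n=7$, $N=\lceil\epsilon^{-2}\rceil$ and $R\asymp\log^2(1/\epsilon)$. Subgradients permit $\tilde O(\epsilon^{-2})$ samples per leader, while followers require $\tilde\Theta(\epsilon^{-9/4})$.

## 5 Conclusions

For many leaders of fixed dimension and a known monotone coupling, we determined the trade-off between rounds and lower-level samples up to logarithms, once $R\ge C\log^2(N/\epsilon)$. With at most six variables per leader, both resources can be nearly minimal at once. With seven or more they cannot, and followers are then costlier than stochastic subgradients when rounds are scarce.

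We have not determined the exact exponent for stochastic subgradients or for games without ordinary players. The lower bound also makes no claim about aggregates of fixed dimension or uniformly bounded noise.

## Appendix A. Proof of Theorem 1

**Proof of Proposition 1.** Draw in advance the protocol's randomness, each leader's $T$ values of $\chi$, and the independent uniform polynomials $S_2,\dots,S_{R+2}$. Given the polynomials, the hidden bits of different levels are independent, and their law at level $r$ depends only on $(S_r,S_{r+1})$.

By Lemma 1, a sample *reads* at most one cell, and only when $\chi=1$. We may generate each bit when it is first read, from its conditional law given the polynomials and the bits already read at its level.

Consider a modified experiment in which a level-$r$ cell first read before round $r$ receives a fair bit. Later reads follow the conditional rule, with a fair bit if the conditioning event is null. Let $\mathcal E$ be the event that, for some $r$, more than $K/20$ selected cells of level $r$ are read before round $r$. Any $K/20$ codeword bits are uniform, so the two experiments can be coupled to coincide outside $\mathcal E$. We work in the modified one.

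Rounds $1,\dots,r-2$ use only $S_1,\dots,S_{r-1}$. The same holds in round $r-1$ for all leaders whose level has the parity of $r$. Hence the set $\mathcal A_r$ of level-$r$ cells read before round $r$ is independent of $S_r$.

The number of values $\chi=1$ at level $r$ is binomial with mean at most $KQM/80$. By Chebyshev's inequality,
$$\mathbb P(|\mathcal A_r|>KQM/40)\le80/K.$$
Condition on a set $\mathcal A_r$ of size at most $KQM/40$. By pairwise independence, the number of selected cells in it has mean and variance at most $K/40$. It therefore exceeds $K/20$ with probability at most $40/K$. Summing over $r=2,\dots,R+1$ gives $\mathbb P(\mathcal E)\le120R/K\le1/8$.

The output of the modified experiment is independent of $S_{R+2}$. By Lemma 2(b), each output is compatible with $\langle b^{\mathbf c},\hat q\rangle<2nR$ for at most one value of $S_{R+2}$. The probability in the proposition is thus at most $1/8+Q^{-2n}\le1/4$. ∎

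**Proof of (i).** Take $\phi=0$, $\mathcal X_i=\mathbb B$ and $D_i(x)=1+10\epsilon\theta_ix_1$, with independent uniform signs $\theta_i$. Use (4) with $D^0=1$ and $\eta=10\epsilon$. Then $G_d(\hat x)=10\epsilon\sum_i(1+\theta_i\hat x_{i,1})$.

If $T\le\epsilon^{-2}/1000$, a given leader draws only $\chi=0$ with probability at least $0.9$. Hence $\mathbb P(\theta_i\hat x_{i,1}\ge0)\ge0.45$. The fraction of such leaders exceeds $0.1$ with probability at least $0.35$, and then $G_d(\hat x)>N\epsilon$.

**Proof of (ii).** Take $\eta=2R\sqrt{C_0\epsilon}$, so that $N_1\le R/(4\epsilon)\le N/4$. Use $\lfloor N/(2N_1)\rfloor\ge N/(4N_1)$ independent copies of the market, merging their buyers and merging their auctioneers. The remaining leaders, at least $N/2$ of them, are idle and have zero costs.

Suppose $T\le M/(80\eta^2)$. Proposition 1 applies to each copy, with the other copies treated as shared randomness. By Markov's inequality, with probability at least $1/2$, at least half the copies have $\langle b^{\mathbf c},\hat q\rangle\ge2nR$. The gap is additive over copies, so Lemma 2(a) then gives
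$$G_d\ge\frac{N}{8N_1}\,2nR\ge nN\epsilon>N\epsilon.$$
Thus $T^*>M/(80\eta^2)\ge C^{-1}(R^2\epsilon)^{-(n+2)/4}$.

**Proof of (iii).** Place the odd levels at one end of the path, the even levels at the other, and all remaining players between them. Divide time into at most $R$ blocks of $\lceil N/2\rceil$ exchanges. No sample taken at one end can influence the other end within the same block. The last sentence of Proposition 1 therefore applies, with blocks as rounds. ∎

## Appendix B. Proof of Theorem 2

**Proof of Proposition 2.**

*Step 1: the minimum of $\Phi_k$ does not decrease.* By Lemma 6(c), $\Phi_k-C_2A\delta\sum_iJ_i$ is convex. Optimality of $(z^k,w^k)$ therefore gives, on $\mathcal L$,
$$\Phi_k(z,w)\ge\Phi_k(z^k,w^k)+C_2A\delta\sum_i\mathrm{Br}_i(w_i,w_i^k).\tag{12}$$
We have $m_{k+1}=m_k+1-\sum_{j\text{ due}}\tau_j\zeta_j$. Lemma 6(a) and (6) then give
$$\Phi_{k+1}-\Phi_k\ge-\sum_i\sum_{j\text{ due}}\tau_j\zeta_j(s_i)V_i.\tag{13}$$

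Consider a point of the updated set $\mathcal L$ and a due index $j$ with $\zeta_j(s_i)>0$. If leader $i$ probed, (11) holds for the pair $(w_i,w_i^k)$. If it did not, then $s_i/s(w_i^k)\notin[1/2,2]$. By (B1) and the positivity of $s$ on $\mathcal W$,
$$|s(w')-s(w)|\le s(w)\|w'-w\|_w.\tag{14}$$
So in that case $\|w_i-w_i^k\|_{w_i^k}\ge1/2$, and (11) follows from $V\le C\eta(s)$.

On the support of $\zeta_j$ we have $\tau_j\eta(s)\le(1+2A/s)\eta(s)\le3A\delta s$. By (11) and Lemma 6(b), the loss in (13) is at most $CA\delta\sum_i\mathrm{Br}_i(w_i,w_i^k)$. For large $C_2$, the last term of (12) absorbs it. Since $\Phi_0\ge0$, we obtain $\Phi_L\ge0$ on the final set $\mathcal L$.

*Step 2: the new certificate.* On the final set $\mathcal Z$ we have $\sum_is_i\le6N$. Divide $\Phi_L\ge0$ by $L$, and use $m_LV\le CA\delta s$ together with Lemma 6(b). This gives
$$-\Big[\sum_i(u_i+v_i)+\Psi(z)\Big]+\sqrt{\kappa\delta}\sum_i\varphi_i\le C_3\kappa\delta N\quad\text{on }\mathcal Z.\tag{15}$$
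Both terms on the left are nonnegative. Every point of $Z$ lifts to $\mathcal Z$, so $\Gamma\ge-C_3\kappa\delta N$ on $\mathcal K$. Lemma 4 supplies a $C_3\kappa\delta N$-certificate. From now on, $\bar x,\bar p,\alpha,\beta,\gamma$ refer to this certificate, while the sets $\mathcal C_i$ and $\mathcal Z$ are unchanged.

*Step 3: restoring (9).* The function $\tilde\varphi_i=\varphi_i+\sqrt{\alpha_i+\beta_i+\gamma_i}$ is continuous and concave on $\mathcal C_i$. By (8), it dominates $|\langle x-\bar x_i,p-\bar p_i\rangle|^{1/2}$. By (7), (15) and the Cauchy–Schwarz inequality, $\sum_i\tilde\varphi_i\le C_4\sqrt{\kappa\delta}\,N$ on $\mathcal Z$.

Separate the hypograph of $\sum_i\tilde\varphi_i$ from the $w$-projection of $\mathcal Z$, placed at height $2C_4\sqrt{\kappa\delta}\,N$. This yields an affine majorant of $\sum_i\tilde\varphi_i$ that is at most $2C_4\sqrt{\kappa\delta}\,N$ on $\mathcal Z$. Because the domain is a product, the majorant splits into affine functions $g_i\ge\tilde\varphi_i$. For the same reason,
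$$g_i=g_i^x(x,u,s^x)+g_i^p(p,v,s^p),$$
with both parts nonnegative on their factors of $\mathcal C_i$. Minimizing over these factors, with $\min\emptyset=\infty$, define
$$\rho_i(x)=\sqrt{2/\delta}\,\min_{u,s^x}g_i^x,\qquad\rho_i^\circ(p)=\sqrt{2/\delta}\,\min_{v,s^p}g_i^p.$$
These functions are closed and convex, and they satisfy the first part of (9) at scale $\delta/2$. Their sum on $Z$ is at most $2\sqrt{2\kappa}\,C_4N$. It remains to choose $\kappa$ with $C_3\kappa\le1/2$ and $2\sqrt{2\kappa}\,C_4\le1$. ∎

**Proof of Theorem 2.** The initialization is valid because $E\ge-9$ and (6) give $\Gamma\ge-9N$. By Proposition 2, the output has gap at most $N\epsilon$. There are $O(\log(1/\epsilon))$ stages of $L+1$ rounds each, so we may take $A=R/(C\log^2(N/\epsilon))$.

In a stage, the sweep at level $t$ costs $\tilde O\big((a/\eta(t))^{(n-2)/2}\eta(t)^{-2}\big)$ samples. For $t\le A/\kappa$, this is $\tilde O(\delta^{-2})$. For larger $t$, it is
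$$\tilde O\Big(\min\Big\{\frac tA,\frac1{A\delta t}\Big\}^{(n-2)/2}(A\delta t)^{-2}\Big).\tag{16}$$
This expression is a power of $t$ for $t\le\delta^{-1/2}$ and decreases afterwards. Evaluating at $t=A$ and $t=\delta^{-1/2}$ bounds it by $\tilde O(\delta^{-2}+(A^2\delta)^{-(n+2)/4})$.

Index $j$ is due at most $L/\tau_j=\tilde O(2^j)$ times. A probe that it triggers has tolerance of order $2^j\delta$, and is either skipped or costs $\tilde O(4^{-j}\delta^{-2})$. Corrections therefore cost each leader $\tilde O(\delta^{-2})$ per stage. Summing over levels and stages gives the stated budget.

The total number of value estimates is polynomial in $N/\epsilon$. At a logarithmic cost, all of them are accurate with probability at least $3/4$. If a step is undefined or a budget would be exceeded, the protocol returns an arbitrary point. ∎

## Appendix C. Proof of Theorem 3

We first show that $m$ adaptively requested values of $D$, each with error at most $e$, cost $\tilde O(m+m^{1-2/n}e^{-2})$ subgradient samples. A common additive constant in the values is irrelevant.

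For $0\le j\le j_0=\lceil\log_2(16/e)\rceil$, take a $4\cdot2^{-j}$-net of $\mathcal X_i$ with $O(2^{jn})$ points, using a single point for $j=0$. Join each net point to a nearest point of the preceding net. To answer a request, round it to the finest net, which changes $D$ by at most $e/2$. Then add up the increments of $D$ along the chain to the root.

For an edge $[x,x']$, let $g$ be a sample at a uniform point of the edge. Then $\langle g,x'-x\rangle$ has mean $D(x')-D(x)$, and its second moment is $O(4^{-j})$ at depth $j$. A median of means estimates the increment within $e/(2j_0)$ from $\tilde O(1+4^{-j}e^{-2})$ samples. Each edge is estimated only once. At most $C\min\{m,2^{jn}\}$ edges of depth $j$ are used, and $\min\{m,2^{jn}\}4^{-j}\le m^{1-2/n}$. This proves the claim.

Run Algorithm 1, using one such structure for each sweep and each correction. Corrections and sweeps with $t\le A/\kappa$ still cost $\tilde O(\delta^{-2})$. The bound (16) becomes $\tilde O(m_t+m_t^{1-2/n}(A\delta t)^{-2})$, where $m_t=\min\{t/A,1/(A\delta t)\}^{(n-2)/2}$. Evaluating at the same two values of $t$ proves the theorem, since $1+(n-2)^2/(4n)=n/4+1/n$. ∎

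## Appendix D. Proof of Supporting Results

### D.1 Proof of Lemma 3

*Values.* Run projected stochastic approximation on the followers' problem with steps $t_k=2/(k+8)$. The mean-square errors satisfy $e_{k+1}\le(1-t_k)e_k+4t_k^2$, so $e_k\le128/(k+8)$. Since $d_i(x,\cdot)$ is 2-Lipschitz, the median of independent runs gives the stated cost per value.

*Search.* Let $f$ be continuous and convex on a compact convex subset of $\mathbb R^n$, with oscillation at most 16. For $e\le9$, an $e$-minimizer can be found from $C\log^n(18/e)$ values with error $e/C$. We recall the standard argument (compare [7]).

On an interval, estimate $f$ within $e/8$ at the three quartile points. If the estimate at an outer point exceeds the middle estimate by more than $e/4$, discard the adjacent end quarter and repeat. A minimizer is retained. If neither does, convexity shows that the midpoint is an $e$-minimizer. Once the interval has relative length below $e/48$, its endpoint next to the longer discarded part is an $e$-minimizer, again by convexity. In higher dimension, apply this search to the partial minimum over the remaining coordinates, evaluated recursively.

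*The probe.* Let $q(y)=\frac12\|B(y-x_0)\|^2-\langle p_0,y\rangle$. Since $D$ is 2-Lipschitz, the minimax theorem gives
$$\min_{\mathcal X_i}(D+q)=\max_{p'\in2\mathbb B}\Big\{\min_{y\in\mathcal X_i}\big[\langle p',y\rangle+q(y)\big]-D^*(p')\Big\}.$$
The left problem can be restricted to $\{q\le\min_{\mathcal X_i}q+8\}$. Both objectives then have oscillation at most 16. Solve both problems within $\eta/4$, evaluating $D^*$ by an inner search, and call the solutions $x'$ and $p'$. Compute upper bounds $u'$ and $v'$ within $\eta/4$ of $D(x')$ and $D^*(p')$. Then
$$u'+q(x')\le\langle p',x\rangle+q(x)-v'+\eta\qquad\text{for all }x\in\mathcal X_i.$$
After adding both pairs to the lists, every admissible point satisfies
$$E\ge\big[q(x')+\langle p,x'\rangle\big]-\big[q(x)+\langle p,x\rangle\big]-\eta.$$
Bounding the first bracket below by its minimum over $\mathbb R^n$ gives (5). ∎

### D.2 Proof of Lemma 4

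The function $\Gamma$ is a maximum of affine functions of $z$, indexed by the convex hulls of the lists and by $\prod_{j\in\mathcal O}\mathcal X_j$. The minimax theorem gives a single choice with
$$\sum_i\big(\langle\bar p_i,x_i\rangle-\bar v_i-\bar u_i\big)+\langle p,\bar x\rangle+\psi\ge-\Delta\quad\text{on }\mathcal K.$$
This implies the second part of (7). At the point of $\mathcal K$ generated by $y\in\mathcal X$, it reads
$$\langle\phi(y),\bar x-y\rangle+\sum_i\big(\bar u_i+\bar v_i-\langle\bar p_i,y_i\rangle\big)\le\Delta.$$
Taking $y=\bar x$ gives $\sum_i\gamma_i\le\Delta$.

By convexity, $\bar u_i\ge D_i(\bar x_i)$ and $\bar v_i\ge D_i^*(\bar p_i)$. Hence $\gamma_i\ge0$, and each summand above is at least $D_i(\bar x_i)-D_i(y_i)$. The subgradient inequality now gives $G_d(\bar x)\le\Delta$. Finally, $\alpha_i,\beta_i\ge0$ because each model dominates convex combinations of its affine pieces. ∎

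### D.3 Proof of Lemma 5

We use a consequence of John's ellipsoid theorem. If bounded sets $\Xi,\Pi\subset\mathbb R^n$ satisfy $|\langle\xi,\pi\rangle|\le a$ on $\Xi\times\Pi$, with $a>0$, then some invertible $B$ satisfies
$$\|B\xi\|\le1\ \text{ on }\Xi,\qquad\|B^{-\top}\pi\|\le\sqrt n\,a\ \text{ on }\Pi.\tag{17}$$
To see this, apply the theorem to the symmetric convex hull of $\Xi$ and a sufficiently small ball.

Write $\xi=x-\bar x$, $\pi=p-\bar p$ and $h^2=4\sqrt n\,a/\eta$. Rescale $B$ so that $\xi'=B\xi$ and $\pi'=B^{-\top}\pi/\eta$ have norm at most $h$ on $X'\times P'$. Let $W=\operatorname{diag}(h,1/h,1,\dots,1)$. Let $I$ consist of $0$ and the numbers $\pm(1+\kappa)^j$, $j\ge0$, of modulus at most $h^2$.

For each $g\in I^2\times(\mathbb Z\cap[-2h,2h])^{n-2}$, probe with matrix $\sqrt\eta\,WB$, center $x_0=\bar x+(WB)^{-1}g$, and $p_0=\bar p$. The number of probes is as stated. By (5), every admissible point satisfies
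$$E\ge-\eta-\tfrac\eta2\|W\xi'+W^{-1}\pi'-g\|^2\qquad\text{for every such }g.\tag{18}$$

Fix an admissible point with $x\in X'$ and $p\in P'$. Choose $\lambda,\mu\in[1-\kappa,1]$ so that each of $h\lambda\xi_1'$ and $h\mu\pi_2'$ lies in $I$ or in $[-1,1]$. Since $|\pi_1'|/h\le1$ and $|\xi_2'|/h\le1$, some grid point $g$ is within 2 of $\lambda W\xi'+\mu W^{-1}\pi'$ in every coordinate.

The point $(\bar x,\bar u,\bar p,\bar v)$ is always admissible, and at it $\alpha=\beta=\gamma$. Contract $(x,u)$ toward $(\bar x,\bar u)$ by the factor $\lambda$, and $(p,v)$ toward $(\bar p,\bar v)$ by the factor $\mu$. The contracted point is admissible and has $E\ge-C\eta$ by (18). The contraction raises each of $\alpha,\beta$ by at most $\kappa\gamma$. By (8), the original point therefore satisfies
$$E\ge-C\eta-2\kappa\gamma-(1-\lambda\mu)\langle\xi,\pi\rangle.$$
If $E<0$, then (8) also gives $(1-\lambda\mu)\langle\xi,\pi\rangle\le2\kappa(\alpha+\beta-E)$. Rearranging, with $\kappa\le1/4$, completes the proof. ∎

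### D.4 Proof of Lemma 6

For $w\in\mathcal C$, apply Lemma 5 at the level $t\in[s,2s)$, or use $E\ge-9$ if that sweep was skipped. Since $\alpha+\beta+\gamma\le\delta s$ and $\kappa\delta s\le\eta(s)$, we get $E\ge-C\eta(s)$. The enlargement changes $E$ by $O(\kappa\delta)$ and $s$ by at most $1/4$. The same bound therefore holds on $\mathcal W$, and in particular $V\le C\eta(s)$.

*A local estimate.* Suppose $w\pm h\in\mathcal W$, and split $h=(h^1,h^2)$ along the two factors. Since $\mathcal W$ is a product, the points $w+(\theta h^1,\theta'h^2)$ with $|\theta|,|\theta'|\le1$ lie in $\mathcal W$. They have $s\le2s(w)$, because $s^x,s^p\ge0$ on $\mathcal W$. So for $U=C\eta(s(w))$, the function $E+U$ is nonnegative on this square.

This function has the form $e_0+e_1\theta+e_2\theta'+e_3\theta\theta'$. Nonnegativity at the corners gives $|e_l|\le e_0$ for $l=1,2,3$. Writing $h_x,h_p$ for the $x$ and $p$ components of $h$, we obtain
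$$|E'(w)h|\le2(E(w)+U),\qquad|\langle h_x,h_p\rangle|\le E(w)+U.\tag{19}$$
Averaging over the corners of $[0,1]^2$ also gives
$$E(w+h/2)+U\ge\tfrac14(E(w)+U).\tag{20}$$

*(a)* By Carathéodory's theorem, $\varphi(w)=\sum_l\lambda_l|E(w_l)|^{1/2}$ for a convex combination $w=\sum_l\lambda_lw_l$ of at most $2n+5$ points of $\mathcal W$. For $h=\lambda_l(w_l-w)$, both $w\pm h$ lie in $\mathcal W$. Expanding the quadratic $E$ at $w$ and using (19) gives
$$\lambda_l^2|E(w_l)|\le4(E(w)_++U).$$
Since $U\le C\kappa\delta s^2$, we get $\varphi\le C\sqrt{E_+}+C\sqrt{\kappa\delta}\,s$. Hence $\sqrt{\kappa\delta}\,\varphi\le E_++(C_1-1)\kappa\delta s$ for large $C_1$. The claim follows because $E-E_++\kappa\delta s\ge-V$.

*(b)* Let $h_s$ be the change of $s$ along $h$. By (B3),
$$J''(w)[h,h]=s\|h\|_w^2+2h_sF'(w)h+2\nu h_s^2/s\ge\tfrac12s\|h\|_w^2.\tag{21}$$
Any segment in $\mathcal C$ has length $O(N)$ and extends by $\kappa\delta/32$ inside $\mathcal W$. Integrating the second inequality of (B3) along it bounds the oscillation of $F$ on $\mathcal C$ by $\nu\ln(1+CN/(\kappa\delta))$. This gives the bounds on $J$.

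Put $h=w'-w$ and $r=\|h\|_w$. For $0\le t\le\frac12\min\{1,1/r\}$, (14) and (B2) give $s(w+th)\ge s(w)/2$ and $\|h\|_{w+th}\ge r/2$. Taylor's formula and (21) yield
$$\mathrm{Br}(w',w)\ge\tfrac1{64}s(w)\min\{r^2,r\}.$$
Finally, $s(w')\le2\max\{1,r\}s(w)$ by (14).

*(c)* Let $\tilde E=E+\kappa\delta s$. Near a point with $\tilde E>0$, the function in (c) equals $C_2A\delta J$ and is convex. At a point with $\tilde E\le0$, (B1), (14) and (19) show that $\tilde E$ and its first two derivatives are at most $C\eta(s)\le C\delta s^2$ in modulus, in the norm $\|\cdot\|_w$.

Since $k\bmod\tau_j\le A/2^j$, we have $|m_k|+s|m_k'|+s^2|m_k''|\le CA/s$. Using (14) again,
$$\big|(m_k\tilde E)''[h,h]\big|\le CA\delta s\|h\|_w^2.$$
By (21), for large $C_2$ both $C_2A\delta J$ and $C_2A\delta J-m_k\tilde E$ have positive definite Hessians near that point. The function in (c) is their maximum. It is thus locally convex everywhere, and hence convex.

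*(d)* Let $r=\|w'-w\|_w$. If $r\ge1/2$, then (11) follows from $V\le C\eta(s)$. Assume $r<1/2$, so that $s(w')\ge s(w)/2$.

If $E(w)\ge3U$, then (20) with $h=2(w'-w)$ gives $E(w')\ge0$, and no probe is needed.

Otherwise, let $\Xi$ and $\Pi$ be the $x$ and $p$ projections of $\{h:\|h\|_w\le1\}$. Since $\mathcal W$ is a product, (19) gives $|\langle\xi,\pi\rangle|\le4U$ on $\Xi\times\Pi$. By (17), after rescaling, some $B$ has $\|B\xi\|^2\le4\sqrt n\,U$ on $\Xi$ and $\|B^{-\top}\pi\|^2\le4\sqrt n\,U$ on $\Pi$. Probe with this $B$, centered at the components $(x,p)$ of $w$. Then (5) gives
$$E(w')\ge-\tfrac12\kappa\delta s(w)-8\sqrt n\,Ur^2\ge-\kappa\delta s(w')-C\eta(s(w'))\,r^2,$$
which is (11). ∎
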